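\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\U}{\mathbf{U}}

\begin{document}

\title{The Value of a Universum: Minimax Rates for Randomly Drawn Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much unlabeled ``none of the above'' data can improve classification when the $k$ supervised classes are drawn at random from $N$ disjoint classes and the unlabeled data come from the rest. Each class is cut out by a member of a known concept family, and its distribution is otherwise arbitrary. With $n$ labels per class and $m$ unlabeled samples, put $\Lambda=\min\{m/n,N\}/k$. For the hardest ReLU architectures with $W$ parameters and $L$ layers, the minimax error is
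$\Theta\big(\min\{1,\,WL\log W/(n\log(2+\Lambda))\}\big)$,
provided $L$ lies between an absolute constant and $\sqrt W$, $N\le W/4$ and $n\le W^{10}$. The factor $\log(2+\Lambda)$ is also exact for the hardest families of $K\ge N^7$ concepts. For every family that admits arbitrarily many classes, the error as $m,N\to\infty$ is determined up to constants by a combinatorial rank, which can be arbitrarily smaller than the VC dimension. One label per class gives vanishing error exactly when this rank is one. The results concern sample size, and we make no claim of computational efficiency.
\end{abstract}

\section{Introduction}

Most unlabeled data belong to none of the classes that a given classifier must recognize. Such data are called a universum \citep{V06,W06,S07}. \citet{ZL17} found that training a deep network to send them to an extra ``dustbin'' class lowers its error on the supervised classes. They bounded the Rademacher complexity of the supervised problem by that of the joint problem, and suggested that the former may inherit a rate in the joint sample size. The supervised Rademacher complexity does not depend on the universum, however, so their inequality leaves the main questions open. Can a universum achieve something that no supervised learner can? If so, how much?

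Some link between the universum and the task is needed, since an adversary could otherwise put all unlabeled data on one irrelevant point. The experiments of Zhang and LeCun suggest such a link. Their supervised classes are a few nouns out of many thousands, and their universum consists of the other nouns. We therefore draw $k$ supervised classes at random from $N$ classes, each separable from the rest by a known concept family. We assume no margin, cluster structure or parametric density.

We obtain two answers in this model. The first is quantitative. With $n$ labels per class and $m$ universum samples, a Bayesian form of the dustbin method divides the classical growth-function bound by $\log\Lambda$, once $\Lambda=\min\{m/n,N\}/k$ exceeds a constant. We prove matching lower bounds for the hardest large finite families and the hardest deep ReLU networks, in the ranges given in theorems \ref{thm:finite} and \ref{thm:relu}. They cover every $m$, including $m=0$, so the gain is due to the universum and not merely to the random choice of classes.

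The second answer covers every concept family that admits arbitrarily many classes. As $m$ and $N$ grow, the VC dimension is replaced by a parameter that we call the universum rank. If the rank is one, a single label per class gives an error that decays polynomially in $\min\{m,N\}$. For some such families this is impossible without a universum. If the rank is $r\ge2$, the error settles at order $\min\{1,r/n\}$. Thus the hope for a rate driven by the joint sample size is right for rank one and for no other rank.

In the standard distribution-free model, unlabeled data do not improve minimax rates, even when they come from the task itself \citep{BLP08,G19,A25}. Gains are known for particular marginal distributions \citep{DSS13,GPS19}, and for slightly shifted unlabeled data in Gaussian mixtures \citep{S24}. Unlabeled data from other classes can hurt common semi-supervised methods \citep{O18}, although one-shot recognition methods use them with success \citep{WHT09}. Random classes appear in the theory of contrastive and transfer learning \citep{A19,GGH22}, where the auxiliary data are paired or labeled. To our knowledge, no earlier work gives distribution-free minimax rates for a wholly unlabeled universum.

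Several of our tools are classical. The dustbin posterior uses the size principle for learning from positive data \citep{M96,T99} and the averaging argument of \citet{YB99}. Trading one kind of mistake against the other goes back at least to \citet{HLL00}. The dustbin list is related to one-inclusion list learning \citep{CP23}. The universum rank is a single-formula analogue of dp-rank in model theory \citep[see][]{ADHMS16}, and resembles the claw number of \citet{MB25} with the concepts complemented.

\section{Learning with a Universum}

Let $\C$ be a family of subsets, called concepts, of a domain $\mathcal X$. A \emph{world} is a list of class distributions $\D_1,\dots,\D_N$ on $\mathcal X$. To avoid measurability conditions we take them to be discrete. No bound depends on the size of their supports. Fix integers $2\le k\le N$, $n\ge1$ and $m\ge0$. We make three assumptions.

\begin{enumerate}
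\item (Concept assumption) For each class $i$ there is $c_i\in\C$ with $\D_i(c_i)=1$ and $\D_{i'}(c_i)=0$ for all $i'\ne i$.
\item (Task assumption) The task $(i_1,\dots,i_k)$ is a uniformly random tuple of distinct classes. For each label $j$, the learner receives $n$ samples from $\D_{i_j}$.
\item (Universum assumption) The learner receives $m$ unlabeled samples. A \emph{pure} universum is drawn from the average of the $N-k$ other classes, which requires $N>k$. A \emph{raw} universum is drawn from $\U=\frac1N\sum_i\D_i$.
\end{enumerate}

A test label $y$ is uniform on $\{1,\dots,k\}$, and the learner must recover it from $x\sim\D_{i_y}$. Given the task, all samples are independent. The minimax error is
\begin{equation}
R=\inf_{\text{learner}}\ \sup_{\text{world}}\ \Pr[\hat y\ne y].
\end{equation}
Learners may be randomized. They know $\C,k,N,n,m$ and the kind of universum. We put $R=0$ if no world exists. Every bound on $R$ below holds for both kinds of universum. Logarithms are natural, and the effective size of the universum is
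\begin{equation}
\Lambda=\frac{\min\{m/n,\ N\}}{k}.
\end{equation}

The \emph{trace} of a concept $c$ on a sequence $z_1,\dots,z_M$ is the set of positions $\{a:z_a\in c\}$. For a label $j$, the \emph{pool} consists of its labeled samples, the universum and the test point, shuffled uniformly. We use the following three methods.

\subsection{Dustbin Posterior}

Let $\F$ be the set of traces on the pool of label $j$, and let $a_1,\dots,a_n$ be the positions of its labeled samples. Keep the first $I$ labels and prescribe the dustbin to every other point. Consider a model that gives label $j$ probability $\alpha$ inside a trace $f$ and probability zero outside it. If $f$ contains the $I$ labeled points, its likelihood is $\alpha^I(1-\alpha)^{|f|-I}$. For $I\geq1$, integrating against $d\alpha/\alpha$ and summing over traces gives $(I-1)!$ times
\begin{equation}
Z(a_1,\dots,a_I)=\sum_{f\in\F:\ a_1,\dots,a_I\in f}\frac{(|f|-I)!}{|f|!}.
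\end{equation}
For $I=0$ this formula gives $Z(\emptyset)=|\F|$. The score of any other position $a$ is
\begin{equation}
Q_I(a)=\frac{Z(a_1,\dots,a_I,a)}{Z(a_1,\dots,a_I)}.
\end{equation}
It measures the evidence for moving $a$ out of the dustbin. The learner draws $I$ uniformly from $\{0,\dots,n-1\}$ and outputs a label that gives the test point the highest score.

\subsection{Dustbin List}

Consider only the traces of size $n+1$. We order them by a rule that sees the shuffled pool but not the labels. Among the traces containing all $n$ labeled positions, a fixed number of highest ones are retained. The label accepts $x$ if one of these contains its position, and the learner outputs any accepting label. Lemma \ref{lem:peel} supplies the order and the number retained.

\subsection{Dustbin Test}

The simplest method uses one labeled sample per class. A label accepts $x$ if some concept contains both $x$ and that sample while excluding the universum. Again the learner outputs any accepting label.

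\section{Theoretical Results}

\begin{definition}[Growth function]
$\Pi(M)$ is the largest number of traces of $\C$ on a sequence of $M$ points. $\Pi_s(M)$ is the largest number of such traces of size exactly $s$.
\end{definition}

Classical bounds for realizable learning have the form $\log\Pi/n$. The universum adds a factor to the denominator.

\begin{theorem}[Growth function bound with a universum]
\label{thm:upper}
For every family $\C$, if $\Lambda\ge e^{21}$, then
\begin{equation}
R\le\frac{63\,\log\Pi(kn\Lambda)}{n\log\Lambda}.
\end{equation}
\end{theorem}

The learner is the dustbin posterior, run on a subsample of the data. All proofs are in the supplemental material, and the constants are not optimized.

The reason for the gain is as follows. In ordinary learning, a mistake may reveal only one bit about the target. With a universum, each class can be generous and accept every point that has even a small posterior chance of belonging to it. Few universum points are accepted in this way. Since the competing classes are random, few of their points are accepted either. A point that is still missed must have been very improbable, so it reveals on the order of $\log\Lambda$ bits. There can be correspondingly fewer such points.

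\begin{theorem}[Minimax rate for finite families]
\label{thm:finite}
If $K\ge N^7$, then
\begin{equation}
\sup_{|\C|\le K}R=\Theta\left(\min\left\{1,\ \frac{\log K}{n\log(2+\Lambda)}\right\}\right),
\end{equation}
where the supremum is over all domains and families, and the constants are absolute.
\end{theorem}

For example, fix $k$ and take $K=N^7$. With $n\ge\log K$ the rate is $(\log K)/n$ when $m=0$ and $1/n$ when $m\ge nN$. The universum then removes the dependence on the size of the family.

With a raw universum, the gain does not require exact separation. The next result drops the concept assumption.

\begin{theorem}[Bound without the concept assumption]
\label{thm:robust}
Let $\lambda\ge16$ be an integer, and assume a raw universum with $m\ge kn\lambda$. For an arbitrary world, define
\[
\eta=\frac1N\sum_{i=1}^N\inf\Big\{1-\D_i(c):\ c\in\C,\ \U(c)\le\frac1{k\lambda}\Big\},
\]
where an empty infimum is $1$. There is a learner whose error in every world is at most
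\begin{equation}
\frac{\log\lambda}{\log(\lambda/4)}\,\eta+\frac{2\log\Pi(kn\lambda+n+1)}{n\log(\lambda/4)}+\frac8{\sqrt\lambda}+\frac1{4n}.
\end{equation}
\end{theorem}

\section{Results on Deep Networks}

Following \citet{BHLM19}, a ReLU architecture is a directed acyclic graph with ReLU hidden units and one linear output unit. Its parameters are its weights and biases. Its concepts are the sets on which the output is positive, so each class may have its own parameter values.

\begin{theorem}[Minimax rate for ReLU networks]
\label{thm:relu}
There is an absolute constant $L_0$ with the following property. If $L_0\le L\le\sqrt W$, $N\le W/4$ and $n\le W^{10}$, then the largest value of $R$ over ReLU architectures with at most $W$ parameters and $L$ layers is
\begin{equation}
\Theta\left(\min\left\{1,\ \frac{WL\log W}{n\log(2+\Lambda)}\right\}\right),
\end{equation}
with absolute constants, for all $2\le k\le N$ and $m\ge0$.
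\end{theorem}

The upper bound holds for every architecture, including one that is hardest at $m=0$. On that architecture, once $n\ge WL\log W$, a universum improves on the best supervised guarantee by a factor $\Omega(\log(2+\Lambda))$.

The theorem separates three regimes. While $m\le kn$, the universum changes the worst-case rate by at most a constant factor. This corresponds to the range $p\le1/2$ of the mixture theorem of \citet{ZL17}, in which $p$ is the expected share of unlabeled samples. For larger $m$ the gain grows logarithmically. It saturates at $m=nN$, when the universum holds as many samples per class as the labeled set does. Further improvement in the rate requires more classes.

\section{Effect of an Unlimited Universum}

We now fix $\C$ and $k$, and let both $m$ and $N$ grow.

\begin{definition}[Universum rank]
An \emph{$r$-box of side $q$} consists of $r$ disjoint sets of $q$ points each, such that every selection of one point from each set is the intersection of some concept with their union. The \emph{universum rank} of $\C$ is the supremum of those $r$ for which $r$-boxes of every side exist. It is zero if there is no such $r\ge1$.
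\end{definition}

A world with $N$ classes yields a $1$-box of side $N$, and conversely. So the rank is positive exactly when $\C$ admits arbitrarily many classes. A selection from a box of side at least two is shattered, so the rank is at most the VC dimension. A shattered set of $rq$ points is an $r$-box of side $q$, so the two parameters are infinite together.

\begin{theorem}[Characterization by universum rank]
\label{thm:rank}
Let $\C$ have universum rank $r\ge1$. There are $A,\gamma>0$, depending only on $\C$ and $k$, such that the following hold for all $n,m\ge1$ and all $N$.
\begin{enumerate}
\item If $r=1$, then $R\le A\min\{m,N\}^{-\gamma}$.
\item If $2\le r<\infty$, then
\begin{equation}
\frac{\min\{r-1,n\}}{200\,n}\ \le\ R\ \le\ \frac r{n+1}+A\min\{m,N\}^{-\gamma}.
\end{equation}
\item If $r=\infty$, then $R\ge1/200$.
\end{enumerate}
\end{theorem}

The upper bounds are attained by the dustbin test and the dustbin list, each run on part of the universum.

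\begin{table}[h]
\caption{Examples of universum rank, with $d\geq2$}
\label{tab:rank}
\begin{center}
\begin{tabular}{lll}
\textbf{FAMILY}&\textbf{VC DIMENSION}&\textbf{RANK}\\ \hline
Intervals on the line&$2$&$1$\\
Stumps $\{x\in\mathbb N^d:x_\kappa=\theta\}$&$\Theta(\log d)$&$1$\\
Halfspaces in $\mathbb R^d$&$d+1$&$\lfloor d/2\rfloor$\\
ReLU networks&$O(WL\log W)$&at most $W$
\end{tabular}
\end{center}
\end{table}

Table \ref{tab:rank} gives examples. Its upper bounds on the rank follow from $q^r\le\Pi_r(rq)$, which holds whenever an $r$-box of side $q$ exists. Intervals have $\Pi_2(M)\le M$, and stumps have $\Pi_2(M)\le dM/2$. Halfspaces have $\Pi_s(M)=O(M^{\lfloor d/2\rfloor})$ for fixed $s$ and $d$ \citep{CS89}, and the vertices of cyclic polytopes give boxes with $r=\lfloor d/2\rfloor$. Together with lemma \ref{lem:vc}, this shows that a universum improves the minimax error of halfspaces in dimension $d\ge4$ by at most an absolute constant factor.

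The last row holds more generally. A family definable with $W$ real parameters in an o-minimal structure has $\Pi(M)=O(M^W)$ \citep[Theorem 1.1]{ADHMS16}, and hence rank at most $W$. By \citet{W96}, this includes every fixed architecture built from ReLU, sigmoid and softmax units. Its error as $m,N\to\infty$ is therefore at most $W/(n+1)$, whatever its depth. The speed of convergence depends on the architecture.

Theorem \ref{thm:rank} lets $m$ and $N$ grow together, so one may ask whether a large $N$ alone would suffice. In general it does not.

\begin{theorem}[Necessity of the universum]
\label{thm:stump}
Let $\C$ be the stumps on $\mathbb N^d$ with $d\ge32$, and put $s=\lfloor(\log_2d-3)/2\rfloor$. If $k=2$ and $m=0$, then $R\ge\min\{s,n\}/(200n)$ for every $N$.
\end{theorem}

Without a universum, stumps thus need $\Omega((\log d)/\epsilon)$ labels to reach a small error $\epsilon$, however many classes exist. With enough classes and a large enough universum, one label per class suffices.

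\section{Conclusion and Outlook}

When the supervised classes are a random part of a larger collection of separable classes, unlabeled samples from the other classes improve distribution-free guarantees. For the hardest finite families and ReLU networks, in the stated ranges, the improvement is a factor of order $\log(2+\Lambda)$. With unlimited classes and samples, the error of each family is governed by its universum rank, and it vanishes at a fixed number of labels only for rank one.

Our learners enumerate traces, and we have not shown that gradient descent on the dustbin loss achieves the same gain. We also do not know how much of the limiting bound $W/(n+1)$ for deep networks can be reached without a universum when $N$ is far larger than $W$.

\section*{Supplemental: proof of theorem \ref{thm:upper}}

We first analyze the dustbin posterior on a raw universum, and then simulate a raw universum from a pure one. We use the following consequence of Chebyshev's inequality. If $B$ is binomial with mean at most $n$, then
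\begin{equation}
\label{eq:cheb}
\Pr[n+1+B>4n]\le\Pr[B-\E B\ge2n]\le\frac1{4n}.
\end{equation}

\begin{lemma}[Error of the dustbin posterior]
\label{lem:post}
Assume a raw universum of size $m=kn\lambda$, with $\lambda\ge e^{10}$ and $k\lambda\le N$. Put $\delta=\frac1n\log\Pi(m+n+1)$. The dustbin posterior has error at most $1/(4n)+5\delta/\log\lambda$.
\end{lemma}

\begin{proof}
Fix a label $j$. Condition on $i_j=i$ and on whether $y=j$. Let $\U_{-i}$ be the average of the other $N-1$ classes, so that $\U=\frac1N\D_i+(1-\frac1N)\U_{-i}$. The test point has law $\D_i$ if $y=j$ and law $\U_{-i}$ otherwise. Thus, given which pooled points lie in $c_i$, those inside are independent with law $\D_i$ and those outside are independent with law $\U_{-i}$.

Let $T$ be the trace of $c_i$, let $\tau=|T|$, and let $a_*$ be the position of $x$. Given the shuffled pool, it follows that $(a_1,\dots,a_n)$ is a uniform tuple of distinct elements of $T$. Given this tuple as well, $a_*$ is uniform on the rest of $T$ if $y=j$, and uniform on the complement $T^c$ otherwise.

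Let $P_I$ be uniform on $T\setminus\{a_1,\dots,a_I\}$. The term $f=T$ gives $Z(a_1,\dots,a_n)\ge(\tau-n)!/\tau!$. Hence
\[
\sum_{I=0}^{n-1}\log\frac{P_I(a_{I+1})}{Q_I(a_{I+1})}
=\log\left[\frac{(\tau-n)!}{\tau!}\cdot\frac{|\F|}{Z(a_1,\dots,a_n)}\right]\le n\delta.
\]
Given the pool and $a_1,\dots,a_I$, the position $a_{I+1}$ has law $P_I$. So $\Delta_I=\sum_aP_I(a)\log(P_I(a)/Q_I(a))$ satisfies $\E[\Delta_I\mid\text{pool}]\le\delta$ for uniform $I$.

A trace $f$ containing $a_1,\dots,a_I$ appears in $Z(a_1,\dots,a_I,a)$ for exactly $|f|-I$ values of $a$. Therefore $\sum_aQ_I(a)\le1$. With $g(u)=u-1-\log u\ge0$, this gives
\begin{equation}
\label{eq:kl}
\Delta_I\ \ge\sum_{a:P_I(a)>0}P_I(a)\,g\!\left(\frac{Q_I(a)}{P_I(a)}\right)+\sum_{a\in T^c}Q_I(a).
\end{equation}
The two sums control the two kinds of mistake. Put $\theta=1/(n\sqrt\lambda)$.

Suppose $y=j$. Then $\tau=n+1+B$ with $B\sim\mathrm{Bin}(m,1/N)$, whose mean is at most $n$. If $\tau\le4n$, $P_I(a)>0$ and $Q_I(a)<\theta$, then $Q_I(a)/P_I(a)<4/\sqrt\lambda$. The value of $g$ there is at least $\frac12\log\lambda-\log4-1\ge\frac14\log\lambda$. Given the pool and $a_1,\dots,a_I$, the position $a_*$ has law $P_I$. Inequalities \ref{eq:cheb} and \ref{eq:kl} now give
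\[
\Pr[Q_I(a_*)<\theta\mid y=j]\le\frac1{4n}+\frac{4\delta}{\log\lambda}.
\]

Suppose $y\ne j$. Then $|T^c|$ has law $1+\mathrm{Bin}(m,1-1/N)$, so
\[
\E\frac1{|T^c|}\le\frac1{(m+1)(1-1/N)}\le\frac2m.
\]
By inequality \ref{eq:kl} and Markov's inequality,
\[
\Pr[Q_I(a_*)\ge\theta\mid y\ne j]\le\frac\delta\theta\,\E\frac1{|T^c|}\le\frac{2\delta}{k\sqrt\lambda}.
\]

The learner is correct if the true label scores at least $\theta$ and every other label scores less. A union bound and $2/\sqrt\lambda\le1/\log\lambda$ finish the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:upper}]
We may assume that a world exists. Put $H=\log\Pi(kn\Lambda)$. On points taken from distinct classes, every singleton is a trace. So $H\ge\log\min\{kn\Lambda,N\}\ge\log(k\Lambda)$, and the theorem is trivial for $n=1$.

For $n\ge2$, put $n'=\lfloor n/2\rfloor$, $\lambda=\lfloor\sqrt\Lambda\rfloor$ and $m'=kn'\lambda$. Then $\lambda\ge e^{10}$, $m'\le n'N/\lambda$ and $m'+n'+1\le kn\Lambda\le m$. Since $n'\ge n/3$ and $\log\lambda\ge\frac13\log\Lambda$, it suffices to prove $R\le7H/(n'\log\lambda)$. We may assume $n'\log\lambda\ge4H$, as this bound otherwise exceeds one.

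With a raw universum, apply lemma \ref{lem:post} to $n'$ labels per class and $m'$ universum points. With a pure universum, reserve another $n'$ labeled samples per class and generate $m'$ points as follows. With probability $k/N$, take the next reserved sample of a uniformly chosen label. Otherwise take the next universum point.

If the reserves were unlimited, the generated points would have law $\U^{m'}$, independently of the task and the other samples. Some reserve runs out with probability at most
\[
k\binom{m'}{n'}N^{-n'}\le k(e/\lambda)^{n'}\le k\lambda^{-n'/2}\le\lambda^{-n'/4}\le\frac1{n'},
\]
where we used $k\le e^H\le\lambda^{n'/4}$. In either case the error is at most $5/(4n')+5H/(n'\log\lambda)$. This suffices because $H\ge\log\lambda$.
\end{proof}

\section*{Supplemental: proofs of theorems \ref{thm:finite} and \ref{thm:relu}}

For bounded $\Lambda$ we use a supervised bound that does not depend on $k$.

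\begin{lemma}[Supervised bound]
\label{lem:vc}
If $\C$ has VC dimension $V$, then $R\le(2V+2)/n$.
\end{lemma}

\begin{proof}
Keep $n_j$ samples of label $j$, where the $n_j$ are independent and uniform on $G=\{\lfloor n/2\rfloor,\dots,n\}$. Shuffle all kept samples together with $x$. Join two traces on this sequence if they differ in one position. This graph has an orientation with all out-degrees at most $V$ \citep{HLW94}. Fix one as a function of the sequence.

For each $j$, the trace of $c_{i_j}$ is known except at the position of $x$. If both completions are traces, choose the head of the edge joining them. Otherwise choose the only possible completion. Call a position bad if an edge in that direction leaves one of the $k$ true traces. There are at most $kV$ bad positions, and $y$ is recovered unless $x$ occupies one.

The event $n_y=n$ has probability at most $2/n$. Off this event, the vector $\nu$ of class counts in the sequence lies in $G^k$, and $\nu_y>n/2$. Each such pair $(\nu,y)$ has probability $|G|^{-k}/k$. Given the pair, the law of the sequence with its true labels depends only on $\nu$, and $x$ is uniform among the $\nu_y$ positions of label $y$. Summing over $y$ and then $\nu$ bounds the remaining error by $\frac1k\cdot kV\cdot\frac2n$.
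\end{proof}

In each lower bound we draw a random world and bound the error of every learner on average. We may reveal extra information, including the task. Each sample has a \emph{type} $t\in\{0,\dots,s\}$, where $s\le n$. In every class, each type $t\ge1$ has probability $\rho=1/(16n)$, and type $0$ has the remaining probability. If a construction offers $s>n$, we discard the extra types.

\begin{lemma}[Lower bound from blocks]
\label{lem:block}
Partition the $N$ classes into blocks $B$ of size at least $1+(N-1)/k$. Suppose there are disjoint sets $X_{B,t}$ of $|B|$ points, for all blocks $B$ and $0\le t\le s$, with the following property. For each $B$, every selection of one point from each of $X_{B,0},\dots,X_{B,s}$ is the intersection of a concept with the union of all the sets. Then $R\ge\min\{s,n\}/(200n)$ for every $m$.
\end{lemma}

\begin{proof}
Assign the points of each $X_{B,t}$ to the classes of $B$ by an independent uniform bijection. A class generates a sample by drawing a type and returning its point of that type. The concept assumption holds.

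Let $x\in X_{B,t}$. Let $J$ be the set of labels whose class lies in $B$ and has no labeled sample of type $t$. Then $y\in J$ exactly when $x$ is absent from the labeled data. For $j,j'\in J$, exchange the points of $X_{B,t}$ assigned to $i_j$ and $i_{j'}$. This preserves the prior, the likelihood of the labeled data, and the distribution of either kind of universum. So, when $x$ is absent from the labeled data, the posterior of $y$ is uniform on $J$.

Another supervised class lies in the block of $i_y$ with probability at least $1-(1-1/k)^{k-1}\ge1/2$. A given type $t\ge1$ is absent from the labeled samples of both classes with probability at least $1-2n\rho=7/8$. Therefore
\[
R\ge\tfrac12\Pr[y\in J,\ |J|\ge2]\ge\tfrac12\cdot s\rho\cdot\tfrac12\cdot\tfrac78\ge\frac s{200n}.\qedhere
\]
\end{proof}

Define the \emph{lookup family} on $\{0,\dots,s\}\times\{0,\dots,q\}^N$ by
\[
c_{i,b}=\{(t,v):v_i=b_t\},\qquad 1\le i\le N,\quad b\in\{1,\dots,q\}^{s+1}.
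\]
It has $Nq^{s+1}$ concepts.

\begin{lemma}[Lower bound for the lookup family]
\label{lem:look}
If $q\ge2\Lambda+3$, the lookup family has $R\ge\min\{s,n\}/(200n)$.
\end{lemma}

\begin{proof}
First let $m\ge nN$, so that $\Lambda=N/k$. Put $q_0=1+\lceil(N-1)/k\rceil\le N$. Partition the classes into blocks with sizes between $q_0$ and $2q_0-1\le q$. Lemma \ref{lem:block} applies to $X_{B,t}=\{(t,u\mathbf 1_B):1\le u\le|B|\}$, using the concepts $c_{i,b}$ with $i\in B$.

Now let $m<nN$, so that $\Lambda=m/(kn)$. Draw all $b_{i,t}$ independently and uniformly from $\{1,\dots,q\}$. A sample $(t,v)$ of class $i$ has $v_i=b_{i,t}$. Its other coordinates are independent, and $v_l=u$ with probability $\phi(u,b_{l,t})$, where
\[
\phi(0,b)=1-\frac1k,\qquad\phi(u,b)=\frac{\mathbf 1[u\ne b]}{k(q-1)}\quad(1\le u\le q).
\]
The concepts $c_{i,b_i}$ satisfy the concept assumption.

Reveal the class of every training point, including those in the universum. The likelihood factorizes, so the $b_{i,t}$ remain independent given these data. Let $A_{i,t}$ consist of the values in $\{1,\dots,q\}$ that never occur at coordinate $i$ of a training point of type $t$. If class $i$ has no training point of type $t$, the posterior of $b_{i,t}$ is uniform on $A_{i,t}$.

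For the test point $(t,v)$, put
\[
\alpha_i=\Pr[b_{i,t}=v_i\mid\text{data}],\qquad\beta_i=\E[\phi(v_i,b_{i,t})\mid\text{data}],
\]
treating $(t,v)$ as fixed. The posterior of label $j$ is proportional to $\alpha_{i_j}\prod_{l\ne i_j}\beta_l$. Call class $i$ \emph{open} if it has no training point of type $t$, $v_i\in A_{i,t}$, and $|A_{i,t}|\ge(q+1)/2$. For an open class,
\[
\frac{\alpha_i}{\beta_i}=\frac{k(q-1)}{|A_{i,t}|-1}\in[k,2k].
\]
The set $J$ of labels with open classes is determined by the observations, and the posteriors of its members are within a factor of two. If $|J|\ge2$, none carries more than two thirds of their total. Hence $R\ge\frac13\Pr[y\in J,\ |J|\ge2]$.

The test type is nonzero with probability $s\rho$. Independently, with probability at least $1/2$, some supervised class $i'\ne i_y$ has $v_{i'}\ne0$. Take the first such class. These events and this choice are independent of the world and the training data, given the task. We bound the ways in which $i_y$ or $i'$ can fail to be open.

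Each of the two classes has a training point of type $t$ with probability at most $\rho(n+m/N)\le1/8$. Let $Y_i$ count the training points of type $t$ from classes other than $i$ whose $i$th coordinate is nonzero. Then
\[
\E Y_i\le\frac{\rho(kn+m)}k=\frac{1+\Lambda}{16}\le\frac{q-1}{32}.
\]
So $Y_i>(q-1)/2$ with probability at most $1/16$ for each class. Given the world and the data, $v_{i'}$ is uniform on $q-1$ values. It therefore matches coordinate $i'$ of a point counted by $Y_{i'}$ with probability at most $1/32$. The value $v_{i_y}=b_{i_y,t}$ never occurs at coordinate $i_y$ of a point counted by $Y_{i_y}$.

The failure probabilities sum to $2/8+2/16+1/32<1/2$. Thus $R\ge\frac13\cdot s\rho\cdot\frac12\cdot\frac12=s/(192n)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:finite}]
We have $\Pi\le K$ and $V\le\log_2K$. The upper bound follows from theorem \ref{thm:upper} if $\Lambda\ge e^{21}$ and from lemma \ref{lem:vc} otherwise.

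For the lower bound take $q=\lceil2\Lambda+3\rceil\le N+3\le N^3$. Then $u=\log(K/N)/\log q\ge2$, and $s=\lfloor u\rfloor-1\ge u/3$. The lookup family has at most $K$ concepts. Since $\log(K/N)\ge\frac67\log K$ and $\log q\le2\log(2+\Lambda)$, lemma \ref{lem:look} gives the result.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:relu}]
We use the two main theorems of \citet{BHLM19}. First, a ReLU architecture with at most $W$ parameters and $L$ layers has $V=O(WL\log W)$ and $\Pi(M)\le(4eML)^{WL}$ for $M\ge WL$. Second, there is an absolute $C$ such that, whenever $W>CL>C^2$, some such architecture has $V\ge WL\log(W/L)/C$.

Since $kn\Lambda\le W^{11}$, the first result gives $\log\Pi(kn\Lambda)=O(WL\log W)$. The upper bound follows from theorem \ref{thm:upper} and lemma \ref{lem:vc}.

For the lower bound, let $q=2^h$ be the least power of two with $q\ge2\Lambda+3$. Then $h=O(\log(2+\Lambda))$. Because $W\ge L_0^2$, a large $L_0$ ensures $q\le2N+6\le W$. It also lets us apply the second result with $\lfloor W/(4h)\rfloor$ parameters and $L-3$ layers. This gives an architecture shattering points $p_0,\dots,p_s$, with $s=\Omega(WL\log W/h)$.

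We realize the lookup family on the inputs $(p_t,v)$. Write $\sigma$ for the ReLU. Run $h$ copies of the architecture on $p_t$, and turn their output units into ReLU units $e_1,\dots,e_h$. Given $b$, choose the parameters so that $e_l(p_t)>0$ exactly when the $l$th binary digit of $b_t-1$ is one. There are finitely many points, so for large $\omega$ that digit equals $\sigma(\omega e_l)-\sigma(\omega e_l-1)$.

The next layer has two units, each connected to these $2h$ units and to all coordinates of $v$. For any $i$, their weights can be set to compute $\sigma(v_i-b_t)$ and $\sigma(b_t-v_i)$. The output unit computes $\frac12-|v_i-b_t|$, which is positive exactly on $c_{i,b}$.

This architecture has at most $L$ layers and at most $W/4+2N+8h+5\le W$ parameters. Every world of the lookup family gives a world for it, so lemma \ref{lem:look} applies.
\end{proof}

\section*{Supplemental: proof of theorem \ref{thm:robust}}

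We use weighted majority \citep{LW94} with a low acceptance threshold. Keep $m=kn\lambda$ universum points and put $\beta=\lambda^{-1/2}$. For label $j$, retain the traces of size at most $4n$ on its pool. Give each trace weight $\beta^u$, where $u$ is the number of positions among $a_1,\dots,a_I$ that it omits. Let $Q_I(a)$ be the weighted fraction of these traces containing $a$, or zero if there are no such traces. Draw $I$ uniformly from $\{0,\dots,n-1\}$ and output a label that gives the test position $a_*$ the highest score.

Condition on $i_j=i$. If $x$ had law $\U$, it would be exchangeable with the universum. Since $\sum_aQ_I(a)\le4n$, it would then score at least $\beta$ with probability at most $4n/(\beta m)$. When $y\ne j$, its actual law is $\U_{-i}\le2\U$. So the probability that some wrong label scores at least $\beta$ is at most $8kn/(\beta m)=8/\sqrt\lambda$.

Now let $y=j$, and fix $c\in\C$ with $\U(c)\le1/(k\lambda)$. By inequality \ref{eq:cheb}, its trace is retained except with probability $1/(4n)$. Let $Y$ be the number of labeled samples outside $c$. Let $J$ be the number of $I\in\{0,\dots,n-1\}$ with $Q_I(a_{I+1})<\beta$. Each such step multiplies the total weight by at most $2\beta$, and no step increases it. If the trace is retained, we get $\beta^Y\le\Pi(m+n+1)(2\beta)^J$, that is,
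\[
J\le\frac{Y\log\lambda+2\log\Pi(m+n+1)}{\log(\lambda/4)}.
\]
Given the pool and $a_1,\dots,a_I$, the positions $a_*$ and $a_{I+1}$ have the same law. Also $\E Y=n(1-\D_i(c))$. Hence
\[
\Pr[Q_I(a_*)<\beta\mid y=j,\ i_j=i]\le\frac1{4n}+\frac{(1-\D_i(c))\log\lambda+\frac2n\log\Pi(m+n+1)}{\log(\lambda/4)}.
\]
Take the infimum over $c$. If no $c$ qualifies, the bound is trivial with $1$ in place of $1-\D_i(c)$. Averaging over $i$ and adding $8/\sqrt\lambda$ proves the theorem. \qed

\section*{Supplemental: proof of theorem \ref{thm:rank}}

The main step shows that a shortage of traces of size $r+1$ controls traces of any size.

\begin{lemma}[Ordering of traces]
\label{lem:peel}
Let $\F$ be the traces of size $n+1$ on a sequence of $m+n+1$ points. Let $\ell$ be a positive integer with $\ell^{r+1}>(r+1)!\,\Pi_{r+1}(m)$. One can assign to every set $S$ of $n$ positions a list $\Gamma(S)$ of at most $\ell+r$ other positions, such that each $f\in\F$ has at most $r$ elements $a$ with $a\notin\Gamma(f\setminus\{a\})$.
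\end{lemma}

\begin{proof}
Let $\mathcal G\subseteq\F$ be nonempty and let $f\in\mathcal G$. Call $a\in f$ \emph{loose} if at least $\ell+r$ positions $z\notin f$ satisfy $(f\setminus\{a\})\cup\{z\}\in\mathcal G$. We claim that some member of $\mathcal G$ has at most $r$ loose elements.

Suppose not. Start from any $f_0\in\mathcal G$ and make $r+1$ exchanges, each replacing an element of $f_0$ by a position outside $f_0$. Before any exchange, the current set has at most $r$ elements outside $f_0$. So one of its loose elements lies in $f_0$, and we select the least such element. At most $r$ of its replacements lie in $f_0$, because at most $r$ elements of $f_0$ have been removed. At least $\ell$ choices remain.

This produces at least $\ell^{r+1}$ distinct sequences of new positions. The underlying set of each is a trace of size $r+1$ on the $m$ positions outside $f_0$. Each set arises from at most $(r+1)!$ sequences. This contradicts the choice of $\ell$ and proves the claim.

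Now remove the members of $\F$ one at a time, always taking a member with at most $r$ loose elements in the remaining family. Among the members containing $S$, take the last $\ell+r$ to be removed, or all of them if there are fewer. Let $\Gamma(S)$ consist of their additional positions. If $a\in f$ and $a\notin\Gamma(f\setminus\{a\})$, then $\ell+r$ other members containing $f\setminus\{a\}$ were removed after $f$. So $a$ was loose when $f$ was removed, and there are at most $r$ such elements.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:rank}]
For the lower bounds, apply lemma \ref{lem:block} with a single block and a box of side $N$. Take $s=r-1$ if $r$ is finite and $s=n$ otherwise.

For the upper bounds, choose $q\ge2$ such that no $(r+1)$-box of side $q$ exists. The traces of size $r+1$ on any sequence form an $(r+1)$-uniform hypergraph. It contains no complete $(r+1)$-partite subhypergraph with parts of size $q$. Indeed, any two positions in such a subhypergraph are separated by a trace, so they hold distinct points, and these points would form a box. By \citet{E64}, a hypergraph on $M$ vertices with this property has $O(M^{r+1-q^{-r}})$ edges. Thus
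\begin{equation}
\label{eq:erdos}
\Pi_{r+1}(M)=O\big(M^{r+1-q^{-r}}\big).
\end{equation}

Put $\mu=\min\{m,N\}$. We may assume that $\mu$ is large, by increasing $A$. Use only $m_0=\lfloor\mu^{1/3}\rfloor$ universum points. Except with probability $2m_0(m_0+k)/N=O(\mu^{-1/3})$, they come from distinct classes outside the task. Condition on this event. For either kind of universum, the $k+m_0$ classes involved then form a uniformly random tuple of distinct classes.

If $r=1$, run the dustbin test. The true label accepts, as witnessed by $c_{i_y}$. For a wrong label, its labeled sample, the test point and the universum points are exchangeable. It therefore accepts with probability at most
\[
\Pi_2(m_0+2)\Big/\binom{m_0+2}2=O(m_0^{-1/q}).
\]
A union bound over the wrong labels proves the first statement.

If $2\le r<\infty$, apply lemma \ref{lem:peel} to each shuffled pool, with $m_0$ in place of $m$ and the least admissible $\ell$. By equation \ref{eq:erdos}, $\ell=O(m_0^{1-q^{-r}/(r+1)})$. A label accepts if the test position lies in $\Gamma(S)$, where $S$ is the set of its labeled positions.

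For the true label, the trace of $c_{i_y}$ has exactly $n+1$ elements. Given the pool, the test position is uniform among them, so it is rejected with probability at most $r/(n+1)$. For a wrong label, given the pool and $S$, the test position is uniform on the $m_0+1$ positions outside $S$. Hence
\[
R\le\frac r{n+1}+\frac{(k-1)(\ell+r)}{m_0+1}+O(\mu^{-1/3}).
\]
The last two terms decay polynomially in $\mu$ and do not depend on $n$.
\end{proof}

\section*{Supplemental: proof of theorem \ref{thm:stump}}

We hide one informative coordinate among random ones, as \citet{GPS19} do for Boolean projections. Reduce $s$ to $n$ if necessary, and note that $d\ge2^{2s+3}$. Class $i$ has one point $x_{i,t}\in\mathbb N^d$ of each type $0\le t\le s$, with the type probabilities used above.

Choose a coordinate $\kappa$ and a permutation $\pi$ of $\{1,\dots,N\}$ uniformly. Set coordinate $\kappa$ of every $x_{i,t}$ to $\pi(i)$, so that the concept assumption holds. Every other coordinate is an independent \emph{decoy}. A decoy draws two distinct values uniformly from $\{1,\dots,N\}$ and gives each point one of them by a fair coin.

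Condition on the task and on the types of the labeled samples and the test point. With probability at least $\frac78s\rho$, the test type $t$ is nonzero and occurs in neither labeled sample. Assume this. Averaged over $y$, the error of a learner is a function with values in $[0,1]$ of the $2(s+1)$ points of the two supervised classes.

Let $P$ be the law of these points, and let $P_0$ be their law if all $d$ coordinates are decoys. Exchanging $x_{i_1,t}$ and $x_{i_2,t}$ preserves $P_0$ and leaves the labeled data unchanged. So the error under $P_0$ is $1/2$.

Call a coordinate separating if it is constant on each of the two classes and differs between them. A decoy is separating with probability $\zeta=2^{-2s-1}$. Conditioned on this event, it has the same law on these points as coordinate $\kappa$. Therefore $dP/dP_0=Y/(d\zeta)$, where $Y$ counts the separating coordinates. Under $P_0$ we have $Y\sim\mathrm{Bin}(d,\zeta)$, so the total variation distance is
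\[
\frac12\,\E_{P_0}\left|\frac Y{d\zeta}-1\right|\le\frac1{2\sqrt{d\zeta}}\le\frac14.
\]
The error under $P$ is thus at least $1/4$, and $R\ge\frac14\cdot\frac78s\rho\ge s/(200n)$. \qed

\end{document}
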